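# An Elementary Proof of the Unified PAC-Bayesian Bound for Offline Policy Learning with Regularized Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic off-policy learning needs generalization bounds that can be computed from logged data. Aouali, Brunel, Rohde and Korba (2024) gave such a bound, two-sided and valid for general importance weight regularizations. Their proof splits the error into three parts and invokes two PAC-Bayes theorems, one for bounded losses and one for unbounded martingales. We show that the splitting and both theorems can be avoided. A short calculation on a single logged round, followed by the inequalities of Markov and Jensen, proves their result in full generality. It also shows that the square-root term in their bound can be deleted, and that each side needs only one of their two variance terms.

## 1 Introduction

In off-policy learning (OPL), a new policy is chosen using interactions recorded under a logging policy. The risk of a candidate is usually estimated by inverse propensity scoring (IPS) (Horvitz and Thompson, 1952), with importance weights (IWs) that are regularized to limit the variance. A pessimistic learner then minimizes this estimate plus a penalty supplied by a generalization bound.

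Aouali et al. (2024, Theorem 1) proved one PAC-Bayesian bound covering all common pointwise IW regularizations. It is two-sided and allows unbounded weights. It is also *tractable*: the bias and variance terms involve only the observed contexts, and not their unknown distribution. Tractability is what shapes their proof. They condition on the contexts, control the actions with a martingale inequality, and pay for the randomness of the contexts with a second concentration inequality.

We observe that the variance term already pays for the randomness of the contexts. That term is obtained by discarding the unknown costs from a second moment, and the amount discarded is enough to average over the context at no further charge. The result is a self-contained proof of about one page, which gives a smaller bound under the same assumptions.

Section 2 fixes the notation and Section 3 reviews earlier proofs and the ideas we borrow. Section 4 states the result and outlines the argument. The complete proof is in Appendix A.

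## 2 Background

### 2.1 Offline Contextual Bandits

The logged data $S=(x_i,a_i,c_i)_{i\in[n]}$ consist of $n$ independent copies of a round $(x,a,c)$. The context $x\in\mathcal X$ has law $\nu$. The action $a$ lies in a finite set $\mathcal A$ and is drawn from the logging policy $\pi_0(\cdot|x)$. The cost $c\in[-1,0]$ may be random, and its mean given $(x,a)$ is $c(x,a)$. Candidate policies $\pi_\theta$ are indexed by $\theta\in\Theta$, and their *risk* is

$$
R(\pi_\theta)=\mathbb E_{x\sim\nu,\;a\sim\pi_\theta(\cdot|x)}[c(x,a)].\tag{1}
$$

All functions are assumed jointly measurable.

### 2.2 Regularized Importance Weighting

Given weights $\hat w_\theta(x,a)\in[0,\infty)$, the regularized IPS estimator is

$$
\hat R(\pi_\theta,S)=\frac1n\sum_{i=1}^n\hat w_\theta(x_i,a_i)\,c_i .\tag{2}
$$

Aouali et al. (2024) take $\hat w_\theta(x,a)=g(\pi_\theta(a|x),\pi_0(a|x))$ with $g\ge0$ arbitrary. This includes standard IPS, clipping (London and Sandler, 2019), exponential smoothing (Aouali et al., 2023), implicit exploration (Gabbianelli et al., 2023) and harmonic weights (Metelli et al., 2021). We use only that $\hat w_\theta$ is a nonnegative function fixed before the data are drawn. Its values where $\pi_0(a|x)=0$ play no role and may be set to zero.

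## 3 Existing Proof Techniques

**The Use of a Three-Term Decomposition.** Aouali et al. (2024), extending Aouali et al. (2023), write $R-\hat R$ as a context error, plus a conditional bias, plus an action error. They bound the context error with the inequality of McAllester (1998), in the sharpened form that rests on the moment estimate of Maurer (2004). This produces the square-root term in (4) below. They bound the action error with Theorem 2.1 of Haddouche and Guedj (2023), which is proved from Ville's inequality and the supermartingale of Bercu and Touati (2008). Two quadratic variations must then be estimated. The thesis of Aouali (2026, Section 8.6.1) presents the bound again and refers to the same technique. We know of no other proof. A separate term for the contexts also appears in Kuzborskij et al. (2021) and Sakhi et al. (2023).

**The Use of Asymmetric Tails.** Gabbianelli et al. (2023) showed that the two tails of an IW estimator are best treated separately, and that each then has a short proof. Aouali et al. (2024) suggested trying this for general regularizations. For the upper bound on the risk, Sakhi et al. (2024) obtained an empirical second-moment inequality for a fixed policy and any regularization that does not increase the weights. The first half of our one-round calculation is essentially that inequality with a bias term inserted. For the other side, the classical tool is the second-moment bound on the lower tail of a nonnegative variable (Boucheron et al., 2013, Exercise 2.9). On that side, the bounds of Gabbianelli et al. (2023) and Sakhi et al. (2024) contain expectations under $\nu$, so they do not give the tractable statement (4).

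**The Use of Complementary Rewards.** In off-policy evaluation, a confidence bound on one side can be turned into a bound on the other by replacing the reward $r$ with $1-r$ (Karampatziakis et al., 2021; Waudby-Smith et al., 2022). This changes the estimator. We keep the estimator (2) and use the complementary reward only inside the proof.

**Our Approach.** We bound the exponential moment of one round, given its context, by an *affine* function of the policy's value at that context. An affine function can be averaged over $\nu$ exactly, so the contexts need no concentration inequality. To our knowledge, obtaining such a bound for the lower tail is the new step. The passage from one round to all posteriors is the standard PAC-Bayes argument (Catoni, 2007; Alquier, 2021), which we write out.

## 4 Theoretical Analysis

### 4.1 PAC-Bayesian Setting

A *prior* $\mathbb P$ is a distribution on $\Theta$ that does not depend on $S$. A PAC-Bayes bound holds on one high-probability event for all *posteriors* $\mathbb Q$ on $\Theta$, including those chosen after seeing $S$. Its complexity term is the Kullback–Leibler divergence $D_{\rm KL}(\mathbb Q\|\mathbb P)$. This equals $\mathbb E_{\mathbb Q}[\log q]$ if $\mathbb Q$ has density $q$ with respect to $\mathbb P$, and $+\infty$ otherwise.

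### 4.2 Generalization Bounds for OPL

Define the bias and the second moment of the weights at a context $x$ by

$$
b_\theta(x)=\sum_{a\in\mathcal A}\big|\pi_\theta(a|x)-\pi_0(a|x)\hat w_\theta(x,a)\big|,
\qquad
s_\theta(x)=\sum_{a\in\mathcal A}\pi_0(a|x)\,\hat w_\theta(x,a)^2 .\tag{3}
$$

The bounds involve the averages

$$
\begin{aligned}
B_n(\mathbb Q)&=\frac1n\sum_{i=1}^n\mathbb E_{\theta\sim\mathbb Q}[b_\theta(x_i)],\\
V_n^{+}(\mathbb Q)&=\frac1n\sum_{i=1}^n\mathbb E_{\theta\sim\mathbb Q}[\hat w_\theta(x_i,a_i)^2c_i^2],\\
V_n^{-}(\mathbb Q)&=\frac1n\sum_{i=1}^n\mathbb E_{\theta\sim\mathbb Q}[s_\theta(x_i)],
\end{aligned}
$$

and $\bar V_n=V_n^++V_n^-$. Theorem 1 of Aouali et al. (2024) states that for any $\lambda>0$, $n\ge1$, $\delta\in(0,1)$ and prior $\mathbb P$, with probability at least $1-\delta$, every $\mathbb Q$ satisfies

$$
\begin{aligned}
\big|\mathbb E_{\theta\sim\mathbb Q}[R(\pi_\theta)-\hat R(\pi_\theta,S)]\big|
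\le{}&\sqrt{\frac{D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\frac{4\sqrt n}{\delta}}{2n}}
+\frac{D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\frac4\delta}{n\lambda}\\
&+B_n(\mathbb Q)+\frac\lambda2\bar V_n(\mathbb Q).
\end{aligned}\tag{4}
$$

We prove the following stronger statement.

**Theorem 1.** *Fix $\lambda>0$, $n\ge1$, $\delta\in(0,1)$ and a prior $\mathbb P$. With probability at least $1-\delta$, for every distribution $\mathbb Q$ on $\Theta$ and both choices of sign,*

$$
\pm\,\mathbb E_{\theta\sim\mathbb Q}[R(\pi_\theta)-\hat R(\pi_\theta,S)]
\le\frac{D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\frac2\delta}{n\lambda}+B_n(\mathbb Q)+\frac\lambda2V_n^{\pm}(\mathbb Q).\tag{5}
$$

*In particular, (4) holds on the same event.*

The last assertion is a term-by-term comparison: $V_n^\pm\le\bar V_n$, $\log\frac2\delta<\log\frac4\delta$, and the square root in (4) is positive. The theorem covers stochastic costs, non-linear regularizations and every $\lambda>0$. It needs no coverage assumption and no moment assumption under $\nu$.

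**Linear IW Regularization.** If $\hat w_\theta$ is linear in $\pi_\theta$, then so are (1) and (2). The left side of (5) then equals $\pm\big(R(\pi_{\mathbb Q})-\hat R(\pi_{\mathbb Q},S)\big)$ for the mixture $\pi_{\mathbb Q}=\mathbb E_{\theta\sim\mathbb Q}[\pi_\theta]$. Hence the square-root term can also be deleted from Corollary 2 of Aouali et al. (2024) and from Theorem 4.1 of Aouali et al. (2023), both of which are special cases of (4).

### 4.3 Sketch of Proof

Fix $\theta$ and consider one round. Let $W=\hat w_\theta(x,a)$ be its weight and $Y=-Wc\in[0,W]$ its weighted reward. Let $v\in[0,1]$ be the expected reward of $\pi_\theta$ at the context $x$, so that $\rho=\mathbb E[v]=-R(\pi_\theta)$. Write $b=b_\theta(x)$, $s=s_\theta(x)$, and $\mathbb E_x$ for expectation given $x$. We show that

$$
\mathbb E_x\,e^{\lambda(Y-b)-\lambda^2Y^2/2}\le1+\lambda v,
\qquad
\mathbb E_x\,e^{\lambda(1-Y-b)-\lambda^2s/2}\le1+\lambda(1-v).
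$$

Both right sides are affine in $v$, so their means are at most $e^{\lambda\rho}$ and $e^{\lambda(1-\rho)}$. Independence of the rounds and the inequalities of Markov and Jensen then give (5).

The first bound comes directly from $e^{z-z^2/2}\le1+z$ for $z\ge0$. For the second, the usual lower-tail argument uses $\mathbb E_x[Y^2]\le s$ and ends with $e^{\lambda(1-v)}$ on the right. This is convex in $v$, so averaging over contexts goes the wrong way. However, the gap $s-\mathbb E_x[Y^2]$ is at least $(\mathbb E_x[W-Y])^2$, and $W-Y$ is the weighted complementary reward, whose conditional mean is $1-v$ up to bias. Keeping this square lets us apply $e^{z-z^2/2}\le1+z$ again, which gives the affine bound.

## 5 Conclusion

The unified bound of Aouali et al. (2024) follows from elementary inequalities applied to one logged round. No martingale inequality or earlier PAC-Bayes theorem is needed, and the term that accounted for the sampling of contexts is redundant.

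Our result shares three limitations with the original. First, $\lambda$ must be chosen before the data are seen. Second, self-normalized weights are excluded, since they couple the rounds. Third, the bias and variance terms are empirical, so a data-independent suboptimality rate requires further work. We have not studied how the smaller penalty affects learned policies in practice.

## Appendix A. Missing Proof

**Theorem 1 (Restated).** *Fix $\lambda>0$, $n\ge1$, $\delta\in(0,1)$ and a prior $\mathbb P$. With probability at least $1-\delta$, for every $\mathbb Q$ and both signs,*

$$
\pm\,\mathbb E_{\theta\sim\mathbb Q}[R(\pi_\theta)-\hat R(\pi_\theta,S)]
\le\frac{D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\frac2\delta}{n\lambda}+B_n(\mathbb Q)+\frac\lambda2V_n^{\pm}(\mathbb Q).
$$

*Proof.* Besides $1+z\le e^z$ for real $z$, we use

$$
e^{z-z^2/2}\le1+z
\qquad\text{and}\qquad
e^{-z}\le1-z+z^2/2
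\qquad(z\ge0).\tag{6}
$$

These hold because $\log(1+z)-z+z^2/2$ and $1-z+z^2/2-e^{-z}$ vanish at $0$ and have the nonnegative derivatives $z^2/(1+z)$ and $e^{-z}-1+z$.

**One round.** Fix $\theta$. For a round $(x,a,c)$, put $W=\hat w_\theta(x,a)$, $Y=-Wc\in[0,W]$, $b=b_\theta(x)$, $s=s_\theta(x)$ and $\rho=-R(\pi_\theta)$. Define

$$
\xi_\theta^+=Y-\rho-b-\frac\lambda2Y^2,
\qquad
\xi_\theta^-=\rho-Y-b-\frac\lambda2s .
$$

We claim that

$$
\mathbb E\,e^{\lambda\xi_\theta^{\pm}}\le1 .\tag{7}
$$

Let $\mathbb E_x$ denote expectation over $(a,c)$ given $x$. All conditional moments are finite since $\mathcal A$ is finite, and $s=\mathbb E_x[W^2]$. Set

$$
v=-\sum_{a}\pi_\theta(a|x)\,c(x,a),
\qquad
m=\mathbb E_x[Y]=-\sum_a\pi_0(a|x)\,\hat w_\theta(x,a)\,c(x,a).
$$

Then $v\in[0,1]$ and $\mathbb E[v]=\rho$. Since $|c(x,a)|\le1$ and $\sum_a\pi_\theta(a|x)=1$, the triangle inequality and (3) give

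$$
|m-v|\le b,
\qquad
|\mathbb E_x[W]-1|\le b .\tag{8}
$$

*The sign $+$.* By the first inequality in (6), and by (8),

$$
\mathbb E_x\,e^{\lambda Y-\lambda^2Y^2/2}\le1+\lambda m\le(1+\lambda v)(1+\lambda b)\le(1+\lambda v)\,e^{\lambda b}.
$$

Multiplying by $e^{-\lambda(\rho+b)}$ and averaging over $x$ yields $\mathbb E\,e^{\lambda\xi_\theta^+}\le e^{-\lambda\rho}(1+\lambda\rho)\le1$.

*The sign $-$.* Let $t=\min\{\mathbb E_x[W-Y],\,1-v\}\ge0$. Then

$$
1-b-m\le t
\qquad\text{and}\qquad
\mathbb E_x[Y^2]\le s-t^2 .\tag{9}
$$

The first inequality holds because $1-b\le\mathbb E_x[W]$ and $v\le m+b$, by (8). The second holds because $0\le Y\le W$ gives

$$
t^2\le(\mathbb E_x[W-Y])^2\le\mathbb E_x[(W-Y)^2]\le\mathbb E_x[W^2-Y^2].
$$

The second inequalities in (6) and (9) imply

$$
\mathbb E_x\,e^{-\lambda Y}\le1-\lambda m+\frac{\lambda^2}{2}(s-t^2)\le e^{-\lambda m+\lambda^2(s-t^2)/2}.
$$

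Using now the first inequalities in (9) and (6),

$$
\mathbb E_x\,e^{\lambda(1-Y-b)-\lambda^2s/2}
\le e^{\lambda(1-b-m)-\lambda^2t^2/2}
\le e^{\lambda t-\lambda^2t^2/2}
\le1+\lambda t
\le1+\lambda(1-v).
$$

Multiplying by $e^{-\lambda(1-\rho)}$ and averaging over $x$ yields $\mathbb E\,e^{\lambda\xi_\theta^-}\le e^{-\lambda(1-\rho)}\big(1+\lambda(1-\rho)\big)\le1$. This proves (7).

**All rounds and all posteriors.** Let

$$
F^\pm(\theta)=\lambda\sum_{i=1}^n\xi^\pm_\theta(x_i,a_i,c_i),
\qquad
Z^\pm=\mathbb E_{\theta\sim\mathbb P}\big[e^{F^\pm(\theta)}\big].
$$

By Tonelli's theorem, independence of the rounds and (7), we have $\mathbb E_S[Z^++Z^-]\le2$. By Markov's inequality, $Z^++Z^-\le2/\delta$ with probability at least $1-\delta$. Fix a sample in this event with $\pi_0(a_i|x_i)>0$ for all $i$, a condition that holds almost surely.

Take any $\mathbb Q$ and either sign. We may assume that the right side of the claimed bound is finite, so $\mathbb Q$ has a density $q$ with respect to $\mathbb P$. Moreover, $F^\pm$ is $\mathbb Q$-integrable, because $\hat w_\theta(x_i,a_i)^2c_i^2$ appears in $V_n^+$ and is at most $s_\theta(x_i)/\pi_0(a_i|x_i)$. Jensen's inequality gives

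$$
\mathbb E_{\mathbb Q}[F^\pm]-D_{\rm KL}(\mathbb Q\|\mathbb P)
=\mathbb E_{\mathbb Q}\Big[\log\frac{e^{F^\pm}}{q}\Big]
\le\log\mathbb E_{\mathbb Q}\Big[\frac{e^{F^\pm}}{q}\Big]
\le\log Z^\pm\le\log\frac2\delta .
$$

Finally, by the definition of $\xi_\theta^\pm$,

$$
\frac{\mathbb E_{\mathbb Q}[F^\pm]}{n\lambda}
=\pm\,\mathbb E_{\theta\sim\mathbb Q}[R(\pi_\theta)-\hat R(\pi_\theta,S)]-B_n(\mathbb Q)-\frac\lambda2V_n^\pm(\mathbb Q).
$$

The last two displays give (5), and hence (4). ∎
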